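# The Attainable Accuracy of Subjective Equilibrium

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A Nash equilibrium requires each player to optimize and to forecast correctly. Either requirement can be relaxed. In an ε-Nash equilibrium forecasts are correct, but a player may forgo ε of payoff. In a *subjective ε-equilibrium* he optimizes exactly, against beliefs whose implied distribution of play is within ε of the true one. Kalai and Lehrer (1993) showed that in a discounted repeated game, small enough errors of the second kind produce nearly the same behavior as small errors of the first kind.

The first relaxation is known to make equilibrium simpler. Finding an exact equilibrium of a two-player game with $m$ actions per player is PPAD-complete (Chen, Deng, and Teng (2009)). With payoffs in $[0,1]$, however, there is always an ε-Nash equilibrium using $O(\varepsilon^{-2}\log m)$ actions, and it can be found in quasi-polynomial time (Lipton, Markakis, and Mehta (2003)).

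We ask what the second relaxation achieves. Measure the error in beliefs by total variation, and call $1-\varepsilon$ the *accuracy* of a subjective ε-equilibrium. How accurate can beliefs be if the equilibrium must be pure, or have small supports, or be quickly computable?

For two players and one period, all three questions have essentially the same answer, $1/\log m$. Every game has a pure subjective equilibrium of accuracy at least $1/(1+\log_2 m)$, and one can be found in polynomial time. For pure strategies this is optimal up to a constant factor. At accuracy $(\log m)^{-1+\gamma}$, for any fixed $\gamma\in(0,1)$, supports may have to exceed every power of $\log m$. Finding an equilibrium of that accuracy is PPAD-hard under randomized quasi-polynomial reductions.

Repetition changes the answer. If a two-player game is played a fixed number of times, and the horizon and discount factors are large enough, accuracy $1/2$ can be reached in polynomial time. Eleven undiscounted periods suffice. Every constant accuracy above $1/2$ is hard, in the same sense, for all fixed horizons and discount factors.

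Earlier lower bounds concern errors in payoffs. Rubinstein (2016) and Golowich (2026) showed, under complexity hypotheses, that the algorithm of Lipton, Markakis, and Mehta is nearly optimal. Daskalakis (2013) proved PPAD-hardness for constant *relative* payoff errors. Babichenko, Papadimitriou, and Rubinstein (2016) conjectured that it is hard to make almost all players of a many-player game approximately optimize, and a proof was announced by OpenAI (2026). Our Lemma 1 is in the spirit of that conjecture, but it allows only a small payoff tolerance and has a direct proof. The only hardness result we use is that of Deligkas et al. (2022).

Several of our tools are borrowed. The counting argument for pure equilibria is that of Occam's razor (Blumer et al. (1987)), and resembles the bound of Erdős (1963) on domination in tournaments. The lower bounds use hide-and-seek games, as in Althöfer (1994), and the pure example was suggested by hat-guessing games (Butler et al. (2008)). We also use the fourth moment method (Berger (1997)), robust linear decoding in the spirit of Candès and Tao (2005), amplification by products (Karger, Motwani, and Ramkumar (1997)), quantile scoring (Koenker and Bassett (1978)), and random dispersers (Sipser (1988)). The use of threats to simplify computation in repeated games is due to Littman and Stone (2005).

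## 2. THE REPEATED GAME

There are two players. Each has at most $m$ actions, and the stage payoffs $u_1,u_2$ are given as rational matrices. Logarithms are to base 2.

The game is played $l$ times with perfect monitoring. Player $i$ weights period $t$ by $\lambda_i^{t-1}$, where $\lambda_i\in(0,1]$ is rational. The horizon and the discount factors are fixed, so a behavior strategy is a table of size polynomial in $m$. A strategy pair $g=(g_1,g_2)$ induces a distribution $\mu_g$ over plays. Sections 3 and 4 treat $l=1$.

We use the following search problem. An instance of PURE-CIRCUIT has $n$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

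This problem is PPAD-complete (Deligkas et al. (2022), Theorem 2.1).

We call a problem *PPAD-hard under randomized quasi-polynomial reductions* if it admits the following reduction. In time $2^{(\log n)^{O(1)}}$, a randomized procedure turns a PURE-CIRCUIT instance into an instance of the problem. With probability at least $2/3$, every solution of the new instance yields a solution of the old one, in time polynomial in the size of the new instance and its solution. Such a problem has no quasi-polynomial algorithm unless every problem in PPAD has a randomized one.

## 3. DESCRIPTION OF THE MAIN RESULTS

**DEFINITION 1:** A pair $g$ is a *subjective ε-equilibrium* if there are beliefs $g^1=(g_1,g^1_2)$ and $g^2=(g^2_1,g_2)$ such that, for each player $i$ with opponent $j$:

(i) $g_i$ is a best response to $g^i_j$;

(ii) $|\mu_g(E)-\mu_{g^i}(E)|\le\varepsilon$ for every event $E$.

We then say that $g$ has *accuracy* $1-\varepsilon$.

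Condition (ii) is one of the two notions of closeness considered by Kalai and Lehrer (see their Remark 1). We discuss the other at the end of Section 5.

In a one-period game, a pure pair $(a,b)$ has accuracy $p$ exactly when each action is a best reply to some belief that gives the other action probability at least $p$.

**THEOREM 1:** *Consider one-period games.*

(a) *Every game has a pure subjective equilibrium of accuracy $1/(\lfloor\log m\rfloor+1)$, and one can be found in polynomial time.*

(b) *For every power of two $k$, there is a game with $m\le 2^{4k+O(\log^2k)}$ that has no pure subjective equilibrium of accuracy $1/k$.*

Duplicating actions preserves the property in (b). Hence the best accuracy that can be guaranteed in pure strategies is $\Theta(1/\log m)$. The next theorem shows that mixing cannot improve the exponent of $\log m$ at moderate cost.

**THEOREM 2:** *Consider one-period games, and fix $\gamma\in(0,1)$.*

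(a) *Finding a subjective equilibrium of accuracy $(\log m)^{-1+\gamma}$ is PPAD-hard under randomized quasi-polynomial reductions.*

(b) *For infinitely many $m$, there is a game in which every subjective equilibrium of this accuracy has both supports of size at least $2^{(\log m)^{\gamma/3}}$.*

The proof uses only the following property of the beliefs.

**DEFINITION 2:** A pair of mixed actions $(x,y)$ is *$p$-consistent* if there are a set $S_1$ of best replies to $y$ and a set $S_2$ of best replies to $x$ with $x(S_1)\ge p$ and $y(S_2)\ge p$.

If $g$ has accuracy $p$, then $(g_1^2,g_2^1)$ is $p$-consistent, with $S_i$ the support of $g_i$.

We first treat a single population playing against itself. Let $A$ be a square matrix and $z$ a mixed action. An action $a$ is a *β-best reply* to $z$ if $(Az)_a\ge\max_b(Az)_b-\beta$. Call $z$ a *$q$-solution* of $A$ if it puts probability at least $q$ on exact best replies to itself.

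**PROPOSITION 1:** *Given a PURE-CIRCUIT instance with $n$ nodes and a rational $q\in(0,1/2]$, one can construct, in time $n^{O(\log(1/q))}$, a matrix $A$ such that every $q$-solution of $A$ yields a solution of the instance.*

The passage to two players determines the threshold. What matters is that $\log m$ below is only linear in $1/p$, apart from logarithmic factors.

**PROPOSITION 2:** *Let $A$ have order $d$, let $p\in(0,1)$ be rational, and let $N\ge 32d/p^2$ be a power of two. Put $D=\lceil160(\log N)/p\rceil$. A randomized procedure, polynomial in the size of its output, constructs a symmetric game with $m=(Nd)^{D+1}$ actions. With probability at least $2/3$, every $p$-consistent pair of this game has the following properties.*

(i) *The sets $S_1,S_2$ each have at least $p^2N/32$ elements.*

(ii) *The pair yields a $(p^2/16)$-solution of $A$.*

## 4. PROOFS OF THE MAIN RESULTS

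### 4A. Pure Equilibria

**PROOF OF THEOREM 1:** (a) Put $k=\lfloor\log m\rfloor+1$. Say that an action *accepts* an action $b$ of the opponent if it is a best reply to some belief giving $b$ probability at least $1/k$. We need a row and a column that accept each other.

Any $k$ columns, with repetitions allowed, are all accepted by a single row: take a best reply to their empirical distribution. Let $y$ be any distribution over columns, and let $C_a$ be the set of columns accepted by row $a$. Drawing $k$ columns independently from $y$ gives
$$1\le\sum_a y(C_a)^k .$$
Since $m2^{-k}<1$, some row has $y(C_a)>1/2$.

By the minimax theorem, there is a distribution $x$ over rows such that every column is accepted by a set of rows of $x$-probability above $1/2$. The counting argument, with the players interchanged, gives a column $b$ that accepts a set of rows of $x$-probability above $1/2$. Some row therefore both accepts $b$ and is accepted by it.

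Whether one action accepts another is a linear feasibility problem. Checking all pairs finds the equilibrium and its beliefs in polynomial time.

(b) Let $k=2^R$, $k_r=k/2^r$, and $\theta=1/(6k(R+1))$. An action $\alpha$ specifies, for each level $r=0,\dots,R$, a *color* $c_r\in\{1,\dots,2k_r\}$ and a *list* $L_r$ of $k_r$ such colors. Thus
$$\log m\le\sum_r\big(2k_r+\log(2k_r)\big)\le4k+O(\log^2k).$$

Primes denote the opponent's choices. Say that $\alpha'$ *pursues $\alpha$ through level $r$* if $c_s\in L'_s$ for all $s\le r$. The condition is vacuous for $r=-1$. The game is symmetric, with payoff
$$u(\alpha,\alpha')=-\sum_{r=0}^R\theta^r\,\mathbf 1[\alpha'\text{ pursues }\alpha\text{ through }r-1]\,\big(\mathbf 1[c_r\in L_r']+\mathbf 1[c_r'\notin L_r]\big).$$

Let $\alpha$ be a best reply to $y$, and let $\pi_r$ be the $y$-probability of being pursued through level $r$. The part of the payoff that depends on $c_r$ is at most $-\theta^r\pi_r$. Every list contains half of the colors, so some choice of $c_r$ makes the probability of pursuit through level $r$ at most $\pi_{r-1}/2$. For that choice, the same part of the payoff is at least $-\theta^r(1+3\theta)\pi_{r-1}/2$. Hence $\pi_r\le(1+3\theta)\pi_{r-1}/2$, and
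$$\pi_r<(1+1/k)\,2^{-r-1}\qquad(-1\le r\le R).\tag{1}$$

The list $L_r$ consists of $k_r$ colors that are most probable on the event of pursuit through level $r-1$. By (1), this event has probability below $(k_r+1)/k$. So $L_r$ contains the level-$r$ color of every action that has probability at least $1/k$ and pursues $\alpha$ through level $r-1$.

Suppose now that $(\alpha,\alpha')$ has accuracy $1/k$. If the two actions pursue each other through level $r-1$, the last paragraph shows that they do so through level $r$. By induction $\pi_R\ge1/k$, which contradicts (1). *Q.E.D.*

### 4B. One Population

We begin with a single constant in place of $q$. Put $\delta=10^{-7}$.

**LEMMA 1:** *From a PURE-CIRCUIT instance one can construct, in polynomial time, a matrix $A$ with entries in $[0,1]$ and a rational $\beta\in(0,1)$ with the following property. Any $z$ that puts probability at least $1-\delta$ on β-best replies to itself yields a solution of the instance.*

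**PROOF:** *Step 1: A system of equations.* For $\xi\in\mathbb R^n$ put $V_j(\xi)=f_j(\xi)-\xi_j^7$, where $f_j$ is defined as follows.

- If $j$ is the output of a NOR gate with inputs $a,b$, then $f_j=-(\xi_a+\xi_b+1)/3$.
- For the two outputs of a PURIFY gate with input $a$, the functions are $(2\xi_a+1)/3$ and $(2\xi_a-1)/3$.

Write $M=\|\xi\|_\infty$, so that $|f_j|\le\max(1,M)$. Considering $M^2\le n$ and $M^2>n$ separately gives
$$\langle\xi,V(\xi)\rangle\le n\max(1,M)^2-M^8\le n^2.\tag{2}$$

Suppose that $\|V(\xi)\|_\infty\le1/100$. If $M>1$, then $M^7\le M+1/100$, so in all cases $M\le1.002$. Since $(3/4)^7<1/6-1/100$, the inequality $f_j\ge1/6$ forces $\xi_j>3/4$, and $f_j\le-1/6$ forces $\xi_j<-3/4$.

Assign $1$ to node $j$ if $\xi_j\ge3/4$, assign $0$ if $\xi_j\le-3/4$, and assign $\bot$ otherwise. Whenever a gate requires output $1$ or $0$, we have $f_j\ge1/6$ or $f_j\le-1/6$, respectively. One output of each PURIFY gate has $|f_j|\ge1/3$. So the assignment is a solution, and it suffices to find $\xi$ with $\|V(\xi)\|_\infty\le1/100$.

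*Step 2: Tests.* Let $\mathcal E$ be a polynomial-size family of vectors in $\{-1,1\}^n$ whose coordinates are uniform and four-wise independent. Such a family is obtained by taking one bit of the values of all polynomials of degree at most three over a field of characteristic two. For $e$ uniform in $\mathcal E$ and Euclidean vectors $X_j$, expansion gives
$$\mathbb E\Big\|\sum e_jX_j\Big\|^2=\sum\|X_j\|^2,\qquad \mathbb E\Big\|\sum e_jX_j\Big\|^4\le3\Big(\sum\|X_j\|^2\Big)^2.$$

Let $I_1$ and $I_7$ be two copies of $\mathcal E^7$, let $I$ be their union, and put $P=|I|$. For $i=(e^1,\dots,e^7)\in I_k$, where $k\in\{1,7\}$, put $r_i=e^1\otimes\dots\otimes e^k$. Let $\mathbb E_k$ denote the average over $I_k$.

Apply the two moment relations to one tensor factor at a time. For every tensor $R$ of order $k$, this gives $\mathbb E_k\langle r_i,R\rangle^2=\|R\|^2$ and $\mathbb E_k\langle r_i,R\rangle^4\le3^k\|R\|^4$. Hölder's inequality then yields
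$$\mathbb E_k|\langle r_i,R\rangle|\ge3^{-k/2}\|R\|\ge\|R\|/47.\tag{3}$$

Put $\zeta=10^{-8}$, $\Lambda_1=n^2/\zeta$, and $\Lambda_7=(5\Lambda_1)^{14}/\zeta$. For $s\in\mathbb R^I$ define
$$\xi=\Lambda_1\mathbb E_1[s_ir_i],\qquad W=\Lambda_7\mathbb E_7[s_ir_i],$$
$$R_1=\big(f_j(\xi)-W_{j\cdots j}\big)_{j\le n},\qquad R_7=\xi^{\otimes7}-W.$$

For $i\in I_k$ let $\rho_i=\langle r_i,R_k\rangle$. Then $\rho_i=\Pi(L_i(s))$, where $\Pi(w)=w_1\cdots w_7-w_8$ and $L_i$ is the following affine map into $\mathbb R^8$:
$$L_i=\big(\langle e^1,\xi\rangle,\dots,\langle e^7,\xi\rangle,\langle r_i,W\rangle\big)\ \text{ on } I_7,\qquad L_i=\big(0,\dots,0,-\langle r_i,R_1\rangle\big)\ \text{ on } I_1 .$$

Choose a polynomially bounded integer $B$ such that every $L_i$ maps $[-P,P]^I$ into the cube $[-B,B]^8$. Choose a polynomially bounded integer $1/\eta$ such that $\Pi$ varies by at most $\zeta$ between points of this cube at distance at most $2\eta$. Let $\Gamma$ be the grid of mesh $\eta$ in the cube. For $w\in\Gamma$ put $\varphi(w)=1$ if $\Pi(w)\ge0$, and $\varphi(w)=-1$ otherwise.

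*Step 3: The matrix.* For each $i\in I$ there are *grid actions* $(i,w)$, with $w\in\Gamma$, and two *correcting actions* $(i,+)$ and $(i,-)$. A mixed action $z$ determines
$$\nu_i=P\sum_wz(i,w),\qquad s_i=P\Big(\sum_w\varphi(w)z(i,w)+z(i,+)-z(i,-)\Big).$$
With $\kappa=\delta/(24B^2)$, the payoffs against $z$ are
$$(i,w):\ -\nu_i+\kappa\big(2\langle w,L_i(s)\rangle-\|w\|^2\big),\qquad(i,+):\ -s_i-4,\qquad(i,-):\ s_i-4.$$
These are affine in $z$, so they define a matrix. The term containing $\kappa$ is at most $\delta$ in absolute value. Put $\beta=2\kappa\eta^2\le\delta$. At the end, the matrix and $\beta$ are rescaled so that the entries lie in $[0,1]$.

Let $H$ be the set of β-best replies to $z$, and suppose that $z(H)\ge1-\delta$. If $(i,w)\in H$, comparison with the grid point nearest to $L_i(s)$ gives $\|w-L_i(s)\|^2\le4\eta^2$. Hence
$$\varphi(w)\rho_i\ge|\rho_i|-2\zeta.\tag{4}$$

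*Step 4: The vector $s$ is bounded and mostly has the right signs.* Among the actions with index $i$, let $h_i/P$ be the probability of the grid actions in $H$, let $c_i/P$ be that of the correcting actions in $H$, and let $b_i/P$ be that of the actions outside $H$. The average of $b_i$ over $I$ is at most $\delta$.

Some $\nu_i$ is at most $1$, so every action in $H$ earns at least $-1-2\delta$. It follows that $h_i\le1+3\delta$ for all $i$.

If $(i,-)\in H$, then $s_i\ge3-2\delta$ and $(i,+)\notin H$. The definition of $s_i$ then gives $c_i\le h_i+b_i-s_i\le b_i$. The case $(i,+)\in H$ is symmetric, so $c_i\le b_i$ always.

The average of $h_i$ is therefore at least $1-2\delta$. In particular, $H$ contains a grid action, so no payoff exceeds $2\delta$. Applied to the correcting actions, this shows that $|s_i|\le5$ for every $i$.

Let $\sigma_i$ be the $z$-weighted mean of $\varphi(w)$ over the grid actions $(i,w)\in H$. If $h_i=0$, let $\sigma_i$ be the sign of $\rho_i$. By (4), $\sigma_i\rho_i\ge|\rho_i|-2\zeta$. Also,
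$$|s_i-\sigma_i|\le|h_i-1|+2b_i,$$
and the right side has average at most $10\delta$ over $I$. Since $|s_i-\sigma_i|\le6$, we get $\mathbb E_k(s_i-\sigma_i)^2\le120\delta<10^{-4}$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E_k[s_i\rho_i]\ge\|R_k\|/100-2\zeta\qquad(k=1,7).\tag{5}$$

*Step 5: Conclusion.* The bound $|s_i|\le5$ and the second moment identity give $\|\xi\|\le5\Lambda_1$.

For $k=7$, the left side of (5) is
$$\langle W,\xi^{\otimes7}-W\rangle/\Lambda_7\le\|\xi\|^{14}/\Lambda_7\le\zeta.$$
Thus $\|R_7\|\le300\zeta$. The vector $R_1-V(\xi)$ is the diagonal of $R_7$, so its norm is also at most $300\zeta$.

For $k=1$, the left side of (5) is $\langle\xi,R_1\rangle/\Lambda_1$, which by (2) is at most $\zeta+1500\zeta$. Hence $\|R_1\|\le150300\zeta$ and $\|V(\xi)\|\le150600\zeta<1/100$. *Q.E.D.*

**PROOF OF PROPOSITION 1:** Take $A$ and $\beta$ from Lemma 1. Put $\theta=\beta/2$, and choose $t=O(\log(1/q))$ with $(1-\delta)^t<q$. The actions of the new matrix are sequences $a=(a_1,\dots,a_t)$ of actions of $A$, and
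$$A^*(a,b)=\sum_{k=1}^t\theta^{k-1}\,\mathbf 1[a_{<k}=b_{<k}]\,A(a_k,b_k).$$

Let $a$ be a best reply to $z$ with $z(a)>0$. Let $\pi>0$ be the probability of the prefix $a_{<k}$, and let $z'$ be the conditional distribution of coordinate $k$ given this prefix.

Changing $a_k$ leaves the earlier terms of the payoff unchanged. The later terms are nonnegative and total at most $2\theta^k\pi$. The $k$th term is $\theta^{k-1}\pi(Az')_{a_k}$. Therefore $a_k$ is a β-best reply to $z'$ in $A$.

Suppose that each of these conditional distributions put probability below $1-\delta$ on β-best replies to itself. Then the best replies to $z$ would have total probability at most $(1-\delta)^t<q$. So if $z$ is a $q$-solution of $A^*$, one of its conditional distributions meets the condition of Lemma 1. We can check them all. *Q.E.D.*

### 4C. Two Players

Each player will choose a color, an action of $A$, and a list of quantiles of his belief about the opponent's choices. He is paid for avoiding the colors on the opponent's list. His own color determines which quantiles he is asked to report. The point is that a player who uses $t$ colors can catch an opponent who is concentrated on $t$ colors, so neither can be the more concentrated unless both use many.

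**PROOF OF PROPOSITION 2:** *Step 1: A random table.* Call the elements of $\{1,\dots,N\}$ colors. Choose $T(c,j)$ independently and uniformly from $\{1,\dots,N\}$, for every color $c$ and every $j\le D$. Say that $c$ *misses* a set $J$ if $T(c,j)\in J$ for fewer than $pD/8$ indices $j$. With probability at least $2/3$, the table has the following property.

(∗) For every $t\ge1$ and every union $J$ of at most $t$ intervals of integers with $|J|\ge pN/4$, fewer than $t$ colors miss $J$.

Indeed, by the Chernoff bound a given color misses such a set with probability at most $e^{-pD/32}\le N^{-5}$, independently across colors. There are at most $N^{2t}$ sets $J$ and at most $N^t$ sets of $t$ colors. The failure probability is at most $\sum_{t\ge1}N^{-2t}\le1/3$.

Assume (∗) from now on, and put $U(c,j)=(T(c,j)-\tfrac12)/N$.

*Step 2: The game.* An action is a tuple $(c,a,(c_j,a_j)_{j\le D})$, where $c$ and the $c_j$ are colors, and $a$ and the $a_j$ lie in $\{1,\dots,d\}$. Define
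$$Q_U(r,s)=U(s-r)^++(1-U)(r-s)^+\in[0,N].$$
With primes denoting the opponent's choices, the payoff is
$$-\frac1D\sum_j\mathbf 1[c=c'_j]+\frac1D\sum_jA(a,a'_j)-\frac1{2DN^2}\sum_j\Big(Q_{U(c,j)}(c_j,c')+Q_{U(c,j)}(a_j,a')\Big).$$

Given a mixed action $y$ of the opponent, draw an action from $y$ and an independent uniform index $j$. Let $\omega^y$ be the distribution of $c'_j$, and $z^y$ that of $a'_j$. Every best reply to $y$ has three properties.

(B1) Its color satisfies $\omega^y(c)\le2/N$. Some color has $\omega^y$-probability at most $1/N$, and the last term of the payoff has range at most $1/N$.

(B2) Its component $a$ is a best reply to $z^y$ in $A$, since $a$ appears only in the second term.

(B3) Let $F$ be the distribution function of $c'$ under $y$. If $F(r-1)<U(c,j)<F(r)$, then $c_j=r$. This holds because raising the report from $r$ to $r+1$ changes the expectation of $Q_U$ by $F(r)-U$. The same statement holds for $a_j$ and the distribution of $a'$.

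*Step 3: Both players use many colors.* Let $(x,y)$ be $p$-consistent, with sets $S_1,S_2$. Let $t_1$ be the least size of a set of colors such that the actions in $S_1$ with these colors have $x$-probability at least $p/2$. Define $t_2$ in the same way from $y$ and $S_2$. We claim that
$$t_1,\,t_2\ge p^2N/32.\tag{6}$$

By symmetry we may assume $t_1\le t_2$. We may also assume $t_1\le pN/4$, as (6) is immediate otherwise. Let $C$ be a set of $t_1$ colors as in the definition. By minimality, each of them is the color of an action in $S_1$.

Let $F$ be the distribution function of the color under $x$. Let $J$ be the set of integers $v$ such that
$$F(r-1)<(v-\tfrac12)/N<F(r)\quad\text{for some }r\in C.$$
Then $J$ is a union of at most $t_1$ intervals, and $|J|\ge pN/2-t_1\ge pN/4$.

By (∗), fewer than $t_1\le t_2$ colors miss $J$. Hence the actions in $S_2$ whose colors do not miss $J$ have $y$-probability at least $p/2$. These actions are best replies to $x$. By (B3), each has $c_j\in C$ for at least a fraction $p/8$ of the indices. Thus $\omega^y(C)\ge p^2/16$.

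On the other hand, (B1) gives $\omega^y(C)\le2t_1/N$. This proves (6), and with it (i).

*Step 4: Recovering a solution.* Let $H$ be the set of best replies to $z^y$ in $A$. By (B2), the component $a$ lies in $H$ with $x$-probability at least $p$.

Define $J$ as in Step 3, using $H$ and the distribution function of $a$ under $x$. It is a union of at most $d$ intervals, and $|J|\ge pN-d\ge pN/4$. Fewer than $d$ colors miss it, and $d\le p^2N/32\le t_2$. As in Step 3, (B3) gives $z^y(H)\ge p^2/16$. So $z^y$ is a $(p^2/16)$-solution of $A$. *Q.E.D.*

**PROOF OF THEOREM 2:** (a) Fix an integer $K\ge3/\gamma$. Given a PURE-CIRCUIT instance with $n$ nodes, put $p=\lceil\log n\rceil^{-K}$. Apply Proposition 1 with $q=p^2/16$, and then Proposition 2 with the least admissible $N$. We have $\log N=O(\log n\cdot\log(1/p))$, and therefore
$$\log m=O\big(p^{-1}\log^2n\,\log^2(1/p)\big).\tag{7}$$

For large $n$ this is at most $(\log n)^{K+3}$, so the construction takes quasi-polynomial time. Since $(K+3)(1-\gamma)\le K$, we also have $(\log m)^{-1+\gamma}\ge p$. The beliefs in an equilibrium of the stated accuracy are thus $p$-consistent. With probability at least $2/3$ over the table, every such pair solves the instance.

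(b) Put $K=5/(2\gamma)-2$. Apply Proposition 2 with $d=1$, $N=2^r$, and $1/p=\lceil r^K\rceil$, and fix a table satisfying (∗). Then $\log m=\Theta(r^{K+2})$. Since $(K+2)(1-\gamma)<K$, we have $(\log m)^{-1+\gamma}\ge p$ for large $r$. By (i), both supports have size at least $2^{r-O(\log r)}$, and $r=\Theta((\log m)^{2\gamma/5})$. *Q.E.D.*

**REMARK 1:** A stronger hypothesis narrows the gap between Theorems 1 and 2. Suppose that, for some $c>0$, PURE-CIRCUIT has no randomized algorithm running in time $2^{n^c}$. Take $1/p=\lceil n^{c/2}\rceil$ in (7), and note that $\log m\ge1/p$. It follows that, for some constant $C$, no polynomial algorithm attains accuracy $C(\log\log m)^4/\log m$.

## 5. LONGER HORIZONS

In a repeated game the players can be right on different parts of the tree. This raises the attainable accuracy to one half, but no further.

**THEOREM 3:** *Fix the horizon $l$ and the discount factors.*

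(a) *For every fixed $\varepsilon<1/2$, finding a subjective ε-equilibrium is PPAD-hard under randomized quasi-polynomial reductions.*

(b) *If $\sum_{t=3}^l\lambda_i^{t-1}\ge9$ for both players, a subjective $\tfrac12$-equilibrium can be found in polynomial time.*

**PROOF:** (a) Put $p=(1-2\varepsilon)/8$, and let $g$ be a subjective ε-equilibrium. Let $B_i$ be the set of histories $h$ of length $l-1$ such that either $\mu_{g^i}(h)=0$, or $g^i_j(h)$ gives probability below $p$ to the support of $g_j(h)$.

Consider the event that the history lies in $B_i$ and the last action of player $j$ lies in the support of $g_j(h)$. Its true probability is $\mu_g(B_i)$, and player $i$ assigns it probability at most $p$. Hence $\mu_g(B_i)\le\varepsilon+p<1/2$, and some history $h$ lies outside $B_1\cup B_2$.

Both players assign $h$ positive probability, so both play stage best replies there. Thus $(g^2_1(h),g^1_2(h))$ is $p$-consistent in the stage game. It can be found by inspecting all histories. Propositions 1 and 2, with this constant $p$, complete the reduction.

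(b) If the stage game has a pure Nash equilibrium, repeat it. Assume that it has none.

Each player's minmax value is then below his largest payoff. Otherwise he would have an action that always earns his largest payoff, and this action and a best reply to it would form a pure equilibrium. Normalize each player's largest payoff to $0$ and his minmax value to $-1$.

*Step 1: The first period.* We find mixed actions $x,y$ such that each action in the support of either one earns at least $-8$ against the other, and such that some set of outcomes has probability exactly $1/2$. Let $x^*,y^*$ be maxmin strategies.

Suppose first that $y^*(b)\ge1/8$ for some $b$. Then $b$ earns at least $-8$ against every row. Let $a$ be a best reply to $b$; it earns at least $-1$ against $b$.

- If another row $a'$ earns at least $-2$ against $b$, take $x=(a+a')/2$ and $y=b$.
- Otherwise $x^*(a)>1/2$, so $a$ earns at least $-2$ against every column. Take $x=a$ and $y=(b+b')/2$, where $b'$ is a best reply to $a$. Here $b'\ne b$, because there is no pure equilibrium.

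Suppose next that every atom of $y^*$ is below $1/8$. By Markov's inequality, the rows earning at least $-2$ against $y^*$ have $x^*$-probability at least $1/2$. Let $x$ be $x^*$ conditioned on them. Likewise, the columns earning at least $-2$ against $x^*$ have $y^*$-probability at least $1/2$. Split them into two parts, each of $y^*$-probability at least $1/8$, and let $y$ be the equal mixture of the two conditional distributions. Then $x\le2x^*$ and $y\le4y^*$. Since payoffs are nonpositive, the required bounds follow.

In every case, partition the support of $x\times y$ into sets $E_1,E_2$, each of probability $1/2$. Both players play, and expect, $(x,y)$ in period 1.

*Step 2: The second period.* Let $(a^i,b^i)$ maximize $u_i$. Choose a best reply $a^\circ$ to $b^2$ and a best reply $b^\circ$ to $a^1$. As there is no pure equilibrium, $a^\circ\ne a^2$ and $b^\circ\ne b^1$. Expectations and actions in period 2 are as follows.

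| First outcome | 1 expects | 2 expects | 1 plays | 2 plays |
|---|---|---|---|---|
| $E_1$ | $b^2$ | $a^2$ | $a^\circ$ | $b^2$ |
| $E_2$ | $b^1$ | $a^1$ | $a^1$ | $b^\circ$ |

Each player plays a best reply to what he expects. After $E_i$, player $i$ is right and his opponent is surprised.

*Step 3: The remaining periods.* Put $\Lambda=\sum_{t=3}^l\lambda_1^{t-1}$. For a first outcome $e=(a,b)\in E_1\cup E_2$, let $w(e)\in[-1,0]$ be player 1's anticipated stage payoff in period 2. Choose a mixed action $y_e$ of player 2 against which player 1's best stage payoff is
$$-\big(9+u_1(a,y)+\lambda_1w(e)\big)/\Lambda\ \in[-1,0].$$
Such an action lies on the segment from a minmax strategy against player 1 to $b^1$. The best payoff is piecewise linear along this segment, so $y_e$ can be computed in polynomial time. Define $x_e$ symmetrically.

From period 3 on, player 1 expects $y_e$ and player 2 expects $x_e$, whatever else has happened. A player who was right in period 2 plays a best reply to this expectation. A player who was surprised plays the mixed action that his opponent expects of him.

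Finally, each player believes that if his own first action lies outside its prescribed support, he will be minmaxed for the rest of the game. All remaining choices are arbitrary.

*Step 4: Verification.* In player 1's belief, the opponent's behavior depends only on the date and the first outcome. Stage best replies are therefore optimal from period 2 on, and $g_1$ uses them at every such history to which he assigns positive probability. Every first action in the support of $x$ then yields exactly $-9$. Any other first action yields at most $-\Lambda\le-9$. So $g_1$ is a best response to his belief, and the same argument applies to player 2.

The measures $\mu_g$ and $\mu_{g^i}$ agree on all plays that begin in $E_i$, and both give this set probability $1/2$. Their total variation distance is at most $1/2$. *Q.E.D.*

**REMARK 2:** Part (b) uses the fact that best responses in a subjective equilibrium are evaluated ex ante, so a player is unconstrained after an event he thought impossible. We do not know whether accuracy $1/2$ remains attainable if he must also optimize after such events. Part (a) holds under either requirement.

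**REMARK 3:** In the principal definition of Kalai and Lehrer, $\mu$ is ε-close to $\tilde\mu$ if some event $Q$ has probability above $1-\varepsilon$ under both measures, and $|\mu(E)-\tilde\mu(E)|\le\varepsilon\tilde\mu(E)$ for all $E\subseteq Q$. This implies that $\tilde\mu$ gives the support of $\mu$ probability above $1-\varepsilon$, so Theorem 2 holds for this notion too. Theorem 3(a) also holds, with the bound $\mu_g(B_i)\le\varepsilon+2p<1/2$. The construction in Theorem 3(b) works for every $\varepsilon>1/2$, with $Q$ the set of plays beginning in $E_i$. Theorem 1(a) does not carry over: for $\varepsilon<1$, this notion requires a pure outcome to be believed with probability above $1/2$.
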